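# Mergegrams with memory and the classification of continuous diagrams of merge scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 0D persistence and the mergegram of Elkin and Kurlin are two stable ways to pair the merge scales of a single-linkage dendrogram. This paper finds all the others. If every cluster remembers its $k$ most recent mergers, we get a stable diagram $\mathrm{MG}_k$, where $\mathrm{MG}_1$ is the mergegram. Any continuous diagram of merge scales that is additive on distant clouds is uniquely a sum of copies of the 0D persistence and the diagrams $\mathrm{MG}_k$. For $k\ge2$, the diagram $\mathrm{MG}_k$ comes from no functor that assigns vector spaces to sets of clusters.

## 1 Introduction: the question and overview of the new results

Elkin and Kurlin [1] represent a cluster that appears at a scale $b$ and is absorbed at a scale $d$ by the dot $(b,d)$. The resulting *mergegram* $\mathrm{MG}$ has the same coordinates as the 0D persistence diagram $\mathrm{PD}$, but pairs them differently. It is more informative and equally stable. Which other pairings of merge scales are stable?

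**Example 1.1.** Take the cloud $A=\{0,4,6,9,10\}\subset\mathbb R$ from [1]. Give every cluster two memory cells, initially $(0,0)$. When two clusters merge, they pool their memories, add the current scale and keep the two largest entries. An entry $b$ forgotten at a scale $d$ produces the dot $(b,d)$.

| scale | new cluster | its memory | new dots |
|---|---|---|---|
| $0.5$ | $\{9,10\}$ | $0,\ 0.5$ | $3\times(0,0.5)$ |
| $1$ | $\{4,6\}$ | $0,\ 1$ | $3\times(0,1)$ |
| $1.5$ | $\{4,6,9,10\}$ | $1,\ 1.5$ | $2\times(0,1.5),\ (0.5,1.5)$ |
| $2$ | $A$ | $1.5,\ 2$ | $2\times(0,2),\ (1,2)$ |
| $\infty$ | | | $(1.5,\infty),\ (2,\infty)$ |

These dots form $\mathrm{MG}_2(A)$. One memory cell would give the mergegram, and $k$ cells give $\mathrm{MG}_k(A)$.

The contributions are as follows.

- Theorems 4.3 and 8.1 show that every $\mathrm{MG}_k$ is stable and is computed from a Minimum Spanning Tree in time $O(n\log n)$, independently of $k$. By Example 4.4, each $\mathrm{MG}_k$ distinguishes clouds on which $\mathrm{PD}$ and all other $\mathrm{MG}_j$ agree.
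- **Theorem 6.1 is the main result.** Any continuous additive diagram of merge scales, for clouds in a fixed space $\mathbb R^m$, is uniquely a finite sum $c_0\mathrm{PD}+\sum_k c_k\mathrm{MG}_k$.
- Theorem 5.4 classifies the diagrams without additivity for $m\ge2$. Continuity alone forces them to be isometry invariant and 1-Lipschitz.
- Theorem 7.1 proves that $c_0\mathrm{PD}+\sum_k c_k\mathrm{MG}_k$ comes from a functor if and only if $c_k=0$ for all $k\geq 2$.

## 2 Related work on mergegrams and persistence functions

A *cloud* is a non-empty finite subset of a metric space. Scales are radii of balls, as in the figures of [1]. We write $x_+=\max(x,0)$.

**Definition 2.1** (clusters and types). For $s\ge0$, two points of $A$ lie in one *$s$-cluster* if they are joined by a chain in $A$ with steps of length at most $2s$. Let $\Delta(A;s)$ be the set of $s$-clusters. For $s\le t$, inclusions give a surjection $\Delta(A;s)\to\Delta(A;t)$.

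The *type* of a surjection is the multiset of the sizes of its fibres. The type of $\Delta(A;s)\to\Delta(A;t)$ is denoted by $\lambda_A(s,t)$. It lists how many $s$-clusters each $t$-cluster contains. ∎

The $s$-clusters are the components of a Minimum Spanning Tree $\mathrm{MST}(A)$ after all edges of half-length greater than $s$ are removed. The half-lengths of the edges of $\mathrm{MST}(A)$ are the *merge scales*.

**Definition 2.2** (diagrams and ranks). A *diagram* $D$ is a finite multiset of dots $(b,d)$ with $0\le b<d\le\infty$. Sums of diagrams are unions of multisets. The *rank function*
$$r_D(s,t)=\#\{(b,d)\in D: b\le s,\ t<d\},\qquad 0\le s\le t<\infty,$$
determines $D$ by inclusion–exclusion. The *bottleneck distance* $\mathrm{BD}$ is the least $\delta$ for which two diagrams can be matched by moving dots at most $\delta$ in the $L_\infty$ distance, where dots may also be matched to the diagonal. ∎

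The rank of $\mathrm{PD}(A)$ at $(s,t)$ is the number of entries of $\lambda_A(s,t)$. The rank of $\mathrm{MG}(A)$ is the number of entries equal to 1. We write $\mathrm{HD}$ and $\mathrm{GH}$ for the Hausdorff and Gromov–Hausdorff distances, so $\mathrm{GH}\le\mathrm{HD}$.

The stability of the mergegram is derived in [1, 2] from interleavings of merge modules. In [2] a dendrogram is reconstructed from its mergegram in *general position*, when all mergers happen at different scales. Dłotko, Senge and Stefanou [3] extend the mergegram and its stability to simplicial filtrations.

Carlsson and Mémoli [4] characterize single linkage by axioms. Ura, Contessoto and Libardi [5] characterize persistent homology by axioms of Eilenberg–Steenrod type. The axioms in section 5 concern only the output diagram and assume no homology or functoriality.

The closest general framework is due to Bergomi and Vertechi [6]. The next definition is their Definition 3, specialized to finite surjections and non-negative values.

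**Definition 2.3** (persistence function). A *persistence function* $\rho$ assigns to every surjection of non-empty finite sets a non-negative integer that depends only on its type, so that all composable $f,g,h$ satisfy
$$\rho(gf)\le\rho(g),\qquad\rho(hg)\le\rho(g),\qquad\rho(gf)+\rho(hg)\le\rho(g)+\rho(hgf).\qquad∎$$

That such functions give stable diagrams is a known principle [6, 7], related to Patel's Möbius inversion [8]. The stability result in [6] assumes finite colimits, which finite surjections lack. Section 4 therefore gives a direct proof by the interpolation method of [9], applied on a correspondence as in [3]. To our knowledge, the diagrams $\mathrm{MG}_k$ for $k\ge2$ and the results of sections 5–7 are new.

## 3 The mergegram with memory

**Definition 3.1** (mergegram $\mathrm{MG}_k$ with memory $k\ge1$). Every point of a cloud $A$ starts as a component whose *memory* consists of $k$ zeros. Process the edges of $\mathrm{MST}(A)$ in non-decreasing order of length.

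When an edge of half-length $d$ joins two components, pool their $2k$ entries with one new entry $d$. The $k$ largest entries form the memory of the new component. Each of the other $k+1$ entries $b$ produces the dot $(b,d)$.

At the end, each remaining entry $b$ produces $(b,\infty)$. The diagram $\mathrm{MG}_k(A)$ consists of all produced dots with $b<d$. ∎

**Lemma 3.2** (ranks of $\mathrm{MG}_k$). For any cloud $A$ and $0\le s\le t$,
$$r_{\mathrm{MG}_k(A)}(s,t)=\sum_{p\in\lambda_A(s,t)}(k+1-p)_+ .$$

*Proof.* By induction, the memory of a component $C$ consists of the $k$ largest numbers among $k|C|$ zeros and the half-lengths of the edges in $C$.

Stop after all edges of half-length at most $t$ are processed, so that the components are the $t$-clusters. The dots with $b\le s$ and $d>t$ correspond to the entries $b\le s$ that are still remembered. A $t$-cluster containing $p$ of the $s$-clusters has exactly $p-1$ edges of half-length greater than $s$. Hence it remembers $k-\min(k,p-1)=(k+1-p)_+$ entries $b\le s$. ∎

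So $\mathrm{MG}_k(A)$ is independent of the choice of a tree and of ties between edges, and $\mathrm{MG}_1=\mathrm{MG}$. The rank at $(t,t)$ is $k\,|\Delta(A;t)|$, so every $\mathrm{MG}_k(A)$ determines $\mathrm{PD}(A)$.

## 4 Stability and independence of mergegrams with memory

Definition 2.1 also applies to finite pseudometric spaces, where we identify points at distance zero.

**Lemma 4.1** (realization in the line). Any finite pseudometric space has the same clusters at all scales as some cloud in $\mathbb R$, up to a bijection. Any chain of surjections $S_0\to\dots\to S_N$ of non-empty finite sets is isomorphic to $\Delta(A;0)\to\dots\to\Delta(A;N)$ for some cloud $A\subset\mathbb R$.

*Proof.* Any two clusters are nested or disjoint, so the points can be ordered to make every cluster an interval. Place consecutive points at distance $2s$, where $s$ is the first scale at which they share a cluster.

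For a chain, order $S_0$ so that all fibres of all maps $S_0\to S_i$ are intervals. Place consecutive points at distance $2i$, where $S_i$ is the first set in which their images agree, or $i=N+1$ if there is none. ∎

**Lemma 4.2** (the diagram $D_\rho$). If $\rho$ is a persistence function, every finite pseudometric space $A$ has a diagram $D_\rho(A)$ with ranks $\rho(\lambda_A(s,t))$. All its coordinates are $0$, $\infty$ or merge scales. Conversely, if $\rho(\lambda_A(s,t))$ is a rank function for every cloud $A\subset\mathbb R$, then $\rho$ is a persistence function.

*Proof.* Let $s_1<\dots<s_N$ be the merge scales, $s_0=0$ and $s_{N+1}=\infty$. Put $r_{ij}=\rho(\lambda_A(s_i,s_j))$, with $r_{ij}=0$ if $i=-1$ or $j=N+1$. For $0\le i<j\le N+1$, give the dot $(s_i,s_j)$ the multiplicity
$$r_{i,j-1}-r_{i-1,j-1}-r_{ij}+r_{i-1,j}.$$
These numbers are non-negative by Definition 2.3 and telescope to the required ranks.

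Conversely, realize a chain $f,g,h$ by Lemma 4.1. In each inequality of Definition 2.3, the right side minus the left side counts the dots in a rectangle. ∎

In particular, $\mathrm{PD}$ and all $\mathrm{MG}_k$ have the form $D_\rho$.

**Theorem 4.3** (stability). Any persistence function $\rho$ and finite metric spaces $A,B$ satisfy $\mathrm{BD}(D_\rho(A),D_\rho(B))\le\mathrm{GH}(A,B)$. In particular,
$$\mathrm{BD}(\mathrm{MG}_k(A),\mathrm{MG}_k(B))\le\mathrm{GH}(A,B)\quad\text{for all }k\ge1 .$$

*Proof.* Put $\delta=\mathrm{GH}(A,B)$. There is a correspondence $Z\subset A\times B$ on which the pullbacks $d_0,d_1$ of the two metrics differ by at most $2\delta$. The spaces $(Z,d_0)$ and $(Z,d_1)$ have the same types as $A$ and $B$, respectively. Put $d_u=(1-u)d_0+ud_1$.

The functions $u\mapsto d_u(z,z')/2$ are affine with slopes in $[-\delta,\delta]$. Cut $[0,1]$ at all intersections of distinct functions. On a resulting closed interval $J$, the distinct functions are ordered as $0=a_0\le a_1\le\dots\le a_N$, strictly in the interior of $J$. Put $a_{N+1}=\infty$.

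Fix an interior point $w\in J$. Every dot of $D_\rho(Z,d_w)$ has the form $(a_i(w),a_j(w))$. For $u\in J$, let $E_u$ consist of the corresponding dots $(a_i(u),a_j(u))$, with diagonal dots omitted.

Fix $u\in J$, and let $i(s)$ be the largest index with $a_{i(s)}(u)\le s$. The inequalities $d_u\le2s$ and $d_w\le2a_{i(s)}(w)$ hold for the same pairs of points. Hence the rank of $D_\rho(Z,d_u)$ at $(s,t)$ counts the dots of $D_\rho(Z,d_w)$ with $i\le i(s)$ and $j>i(t)$. This is also the rank of $E_u$, so $D_\rho(Z,d_u)=E_u$.

The diagrams at the two ends of $J$ are therefore at distance at most $\delta|J|$. It remains to sum over all $J$. ∎

**Example 4.4** (every memory size sees something new). Let $E=\{0,2,4,\dots,4k+4\}$, $P_k=E\setminus\{2k+2\}$ and $Q_k=E\setminus\{2k\}$. Both clouds have the merge scales 1 and 2. Their types differ only for $s<1\le t<2$, where they are $\{k+1,k+1\}$ and $\{k,k+2\}$.

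By Lemma 3.2, the ranks of $\mathrm{MG}_j$ there differ by
$$(j+1-k)_+-2(j-k)_++(j-1-k)_+,$$
which is 1 for $j=k$ and 0 otherwise. So $\mathrm{PD}$ and all $\mathrm{MG}_j$ with $j\ne k$ agree on $P_k,Q_k$.

The diagram $\mathrm{MG}_k(Q_k)$ has a dot with $b=0$ and $d\ge2$, while every dot of $\mathrm{MG}_k(P_k)$ has $b\ge1$ or $d\le1$. Their distance is thus at least 1. Moving one point by 2 converts $P_k$ into $Q_k$, so $\mathrm{GH}(P_k,Q_k)\le1$. Hence
$$\mathrm{BD}(\mathrm{MG}_k(P_k),\mathrm{MG}_k(Q_k))=\mathrm{GH}(P_k,Q_k)=1.$$

For $k\ge2$, perturb both clouds by at most $\varepsilon$ into general position. Their mergegrams are then $2\varepsilon$-close, while their diagrams $\mathrm{MG}_k$ remain at least $1-2\varepsilon$ apart. So a longer memory improves the lower bound on $\mathrm{GH}$ even when the mergegram determines the dendrogram.

## 5 A continuous diagram of merge scales depends only on types

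**Definition 5.1** (merge diagram). A *merge diagram* on $\mathbb R^m$ is a map $\Phi$ from clouds in $\mathbb R^m$ to diagrams that satisfies two conditions.

(5.1a) Every coordinate of every dot of $\Phi(A)$ is $0$, $\infty$ or a merge scale of $A$.

(5.1b) $\Phi$ is continuous from the Hausdorff distance to the bottleneck distance.

Write $R(A,s,t)=r_{\Phi(A)}(s,t)$. The map $\Phi$ is *additive* if distant clouds contribute independently until they meet:

(5.1c) $R(A\cup B,s,t)=R(A,s,t)+R(B,s,t)$ whenever all distances between $A$ and $B$ exceed $2t$. ∎

Every $D_\rho$ is a merge diagram by section 4. The diagrams $\mathrm{PD}$ and $\mathrm{MG}_k$ are additive, because their ranks are sums over $t$-clusters.

We do not assume that $\Phi$ is isometry invariant or depends only on the dendrogram. To remove the geometry of a cloud, we will deform it through infinite compact sets.

For a non-empty compact set $K\subset\mathbb R^m$ and $s>0$, define $s$-clusters by chains as before. Their number $N_K(s)$ is finite and non-increasing in $s$. The scale $s$ is *regular* if $N_K$ is constant near $s$. This holds if $K$ splits into finitely many parts at mutual distances greater than $2s$, each chain-connected at some scale less than $s$. A triple $(K,s,t)$ is *regular* if $0<s\le t$ and both scales are regular.

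**Lemma 5.2** (extension to compact sets). For any merge diagram, $R$ extends from regular triples with finite $K$ to a locally constant function on all regular triples. In particular, it is constant along any path of regular triples.

*Proof.* If $\mathrm{HD}(K,L)\le\varepsilon$, then $N_L(s+\varepsilon)\le N_K(s)$, because a chain in $K$ can be replaced by an $\varepsilon$-close chain in $L$.

Given a regular triple $(K,s,t)$, choose $\varepsilon<s/2$ so that $N_K$ is constant on each of $[s-2\varepsilon,s+2\varepsilon]$ and $[t-2\varepsilon,t+2\varepsilon]$. If $\mathrm{HD}(K,L)<\varepsilon$, then
$$N_K(s+2\varepsilon)\le N_L(s+\varepsilon)\le N_L(s-\varepsilon)\le N_K(s-2\varepsilon).$$
So $N_L$ is constant on $[s-\varepsilon,s+\varepsilon]$, and similarly near $t$. Hence all triples in the following neighbourhood are regular:
$$U=\{(L,s',t'):\ \mathrm{HD}(K,L)<\varepsilon,\ |s'-s|<\varepsilon,\ |t'-t|<\varepsilon,\ s'\le t'\}.$$

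Suppose first that $K,L$ are finite. By (5.1a), all coordinates of $\Phi(K)$ and $\Phi(L)$ are at least $\varepsilon$ away from $s$ and $t$. If $L$ is close enough to $K$, then (5.1b) gives a matching that moves dots by less than $\varepsilon$. It preserves the condition $b\le s\le t<d$, so $R(K,s,t)=R(L,s,t)=R(L,s',t')$. Thus $R$ is locally constant on finite regular triples.

For any compact $K$, the finite triples are dense in $U$. They also form a path-connected set. Indeed, let clouds $A,B$ be at Hausdorff distance less than $\varepsilon$ from $K$. Every $b\in B$ lies in an open $\varepsilon$-ball that is centred in $K$ and contains some $a\in A$. Moving a new point straight from $a$ to $b$, for every $b$, deforms $A$ into $A\cup B$ through such clouds. Similarly, $B$ deforms into $A\cup B$.

So $R$ takes one value on the finite triples of $U$. Assign this value to $(K,s,t)$. By density, every triple in $U$ receives the same value. ∎

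**Lemma 5.3** (deformation to tight groups). Let $(A,s,t)$ be a regular triple with a cloud $A\subset\mathbb R^m$ and $\lambda_A(s,t)=\{p_1,\dots,p_q\}$. Then a path of regular triples joins it to a triple $(G_1\cup\dots\cup G_q,\sigma,\kappa)$ such that $\sigma<\kappa/2$ and

- $G_i$ consists of $p_i$ points that are more than $2\sigma$ apart;
- every $G_i$ has diameter less than $\kappa/2$;
- different sets $G_i$ are more than $2\kappa$ apart.

*Proof.* Draw $T=\mathrm{MST}(A)$ with straight edges. As is well known, this tree is embedded. Indeed, by minimality the closed ball with an edge as its diameter contains no other point of $A$. So every point of an edge has its nearest points of $A$ among the endpoints. Hence two intersecting edges share an endpoint. They cannot overlap, because one would then contain an endpoint of the other in its interior.

Call an edge $e$ of half-length $\ell_e$ *short* if $\ell_e<s$, *medium* if $s<\ell_e<t$, and *long* if $\ell_e>t$.

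*Choice of constants.* Remove from every long edge its open middle segment of half-length $\ell_e-t$. This leaves $q$ disjoint trees, one for each $t$-cluster. A regular neighbourhood of a collapsible polyhedron, such as a tree, is a ball [10, Chapter 3]. So these trees lie in disjoint closed topological balls $W_1,\dots,W_q$.

Identify each $W_i$ with the unit ball and multiply by $v\in[0,1]$. This gives a homotopy $H_v$ of $\bigcup W_i$ that maps every $W_i$ into itself. Here $H_1$ is the identity, $H_v$ is injective for $v>0$, and $H_0$ is constant on each $W_i$. Using uniform continuity, choose in turn

1. $\kappa\in(0,s)$ such that different balls are more than $2\kappa$ apart;
2. $v_0\in(0,1]$ such that every $H_{v_0}(W_i)$ has diameter less than $\kappa/2$;
3. $\eta\in(0,\kappa/2)$ such that $|x-y|\le2\eta$ implies $|H_v(x)-H_v(y)|<\kappa$ for all $v$.

For $u\in[0,t]$, obtain $K_u$ from $T$ by removing from every edge the open middle segment, or *gap*, of half-length
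$$\gamma_e(u)=\begin{cases}\max(\ell_e-u,\eta)&\text{if $e$ is medium},\\(\ell_e-u)_+&\text{otherwise.}\end{cases}$$
The sets $K_u$ grow continuously from $K_0=A$ and lie in $\bigcup W_i$. Each $K_u$ is a union of stars of radius at most $u$ around the points of $A$. Call the union of the stars of an $s$-cluster a *piece*, and that of a $t$-cluster a *group*.

The pieces of $K_t$ are disjoint trees. By compactness, there is $\sigma\in(0,\eta)$ such that their images under $H_v$ are more than $2\sigma$ apart for every $v\in[v_0,1]$.

*Step 1: growing the stars.* Put $s_u=\max(s-u,\sigma)$ and $t_u=\max(t-u,\kappa)$. Different pieces of $K_u$ are more than $2(s-u)$ apart, since the stars have radius at most $u$. They are also more than $2\sigma$ apart, since they lie in different pieces of $K_t$. Within a piece, the stars are linked across the gaps of short edges, where $\gamma_e(u)<s_u$. So $s_u$ is regular.

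Similarly, different groups are more than $2t_u$ apart, and $\gamma_e(u)<t_u$ on all short and medium edges. Hence $(K_u,s_u,t_u)$ is a path of regular triples from $(A,s,t)$ to $(K_t,\sigma,\kappa)$.

*Step 2: shrinking the groups.* Follow $(H_v(K_t),\sigma,\kappa)$ as $v$ decreases from 1 to $v_0$. The pieces remain connected and more than $2\sigma$ apart. The groups remain more than $2\kappa$ apart, and the ends of each medium gap remain within distance $\kappa$. So all these triples are regular.

*Step 3: contracting the pieces.* Every piece is now a topological tree. Contract it to a point within itself. The pieces stay connected and more than $2\sigma$ apart. The groups have diameter less than $\kappa/2$ and stay more than $2\kappa$ apart. So the triples stay regular, and the last one has the required form. ∎

**Theorem 5.4** (all merge diagrams). For $m\ge2$, the map $\rho\mapsto D_\rho$ is a bijection from persistence functions to merge diagrams on $\mathbb R^m$. Hence every merge diagram is isometry invariant and satisfies $\mathrm{BD}(\Phi(A),\Phi(B))\le\mathrm{GH}(A,B)$.

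*Proof.* Fix a merge diagram $\Phi$ and a type $\lambda=\{p_1,\dots,p_q\}$. Consider tuples $z=(x_1,\dots,x_q;Y_1,\dots,Y_q)$, where the $x_i$ are distinct points of $\mathbb R^m$ and each $Y_i$ is a list of $p_i$ distinct points. Their space is a product of configuration spaces, so it is path-connected for $m\ge2$.

Put $G(z,\theta)=\bigcup_i(x_i+\theta Y_i)$. The triple $(G(z,\theta),\theta^2,\sqrt\theta)$ is regular for all small $\theta>0$, uniformly along any path of tuples $z$. By Lemma 5.2, the value of $R$ on it for small $\theta$ depends only on $\lambda$. Call this value $\rho(\lambda)$.

Let $(A,s,t)$ be regular of type $\lambda$. Apply Lemma 5.3, choose $x_i\in G_i$ and put $Y_i=G_i-x_i$. We can lower $\kappa$ to $\kappa/2$ without crossing a merge scale. The triples $(G(z,\theta),\theta\sigma,\kappa/2)$ are regular for all $\theta\in(0,1]$, because the groups have diameter less than $\kappa/2$ and are more than $\kappa$ apart. For small $\theta$, their scales can be moved to $\theta^2,\sqrt\theta$ without crossing a merge scale. Hence
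$$R(A,s,t)=\rho(\lambda_A(s,t)).$$

Both sides are unchanged when $s,t$ are increased by a sufficiently small $\varepsilon>0$. So the equality extends to all $0\le s\le t$. By Lemma 4.2, $\rho$ is a persistence function and $\Phi=D_\rho$. It is unique because every type occurs, by Lemma 4.1. ∎

**Corollary 5.5** (memories determine all merge diagrams). Let $\Phi$ be a merge diagram on $\mathbb R^m$, $m\ge2$. For any cloud $A$ of $n$ points, $\mathrm{MG}_1(A),\dots,\mathrm{MG}_n(A)$ determine $\Phi(A)$.

*Proof.* Let $r_k$ be the rank of $\mathrm{MG}_k(A)$ at $(s,t)$, with $r_0=r_{-1}=0$. By Lemma 3.2, exactly $r_k-2r_{k-1}+r_{k-2}$ entries of $\lambda_A(s,t)$ equal $k$. All entries are at most $n$, so Theorem 5.4 applies. ∎

**Example 5.6** (general position cannot be dropped). The clouds
$$\{0,4,10,12,14,20,22,26,28\},\qquad\{0,2,8,12,14,20,24,26,28\}$$
have the merge scales $1,2,3$. Both have $\lambda(0,1)=\{1,1,2,2,3\}$, $\lambda(0,2)=\{2,3,4\}$ and $\lambda(1,2)=\{1,2,2\}$, so all their types agree. Their dendrograms differ: the only 2-cluster with two points is formed at scale 2 in the first cloud and at scale 1 in the second. So no collection of merge diagrams on $\mathbb R^m$, $m\ge2$, extends the reconstruction in [2] to all dendrograms.

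## 6 Classification of additive merge diagrams

Let $L_k$ be the cloud of $k+2$ collinear points with successive gaps $2,4,\dots,4,6$, where 4 appears $k-1$ times.

**Theorem 6.1** (all additive merge diagrams). For any $m\ge1$, the additive merge diagrams on $\mathbb R^m$ are exactly the sums
$$\Phi=c_0\,\mathrm{PD}+c_1\,\mathrm{MG}_1+c_2\,\mathrm{MG}_2+\cdots$$
with integers $c_k\ge0$, finitely many of which are non-zero. The coefficients are unique. For $k\ge1$, the coefficient $c_k$ is the multiplicity of the dot $(1,3)$ in $\Phi(L_k)$.

*Proof.* Conditions (5.1a,b,c) are preserved by finite sums, so all these sums are additive merge diagrams.

Conversely, let $\Phi$ be an additive merge diagram. For a cloud $P$ of $p$ points, let $\varphi(p)$ be the multiplicity of $(0,\infty)$ in $\Phi(P)$. By (5.1a), it equals $R(P,s,t)$ when $s$ is below and $t$ is above all merge scales.

Any two such clouds are joined by a path of $p$-point clouds, even for $m=1$. A small $s$ and a large $t$ are regular along this path. So $\varphi(p)$ is independent of $P$ by Lemma 5.2.

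For a regular triple $(A,s,t)$, Lemmas 5.2 and 5.3 with condition (5.1c) give $R(A,s,t)=\sum_iR(G_i,\sigma,\kappa)$. Hence
$$R(A,s,t)=\sum_{p\in\lambda_A(s,t)}\varphi(p).\tag{1}$$
Slightly increasing both scales extends (1) to all $0\le s\le t$.

The cloud $L_k$ has the types
$$\lambda(1,2)=\{k,1\},\quad\lambda(0,2)=\{k+1,1\},\quad\lambda(1,3)=\{k+1\},\quad\lambda(0,3)=\{k+2\}.$$
Put $\delta_k=\varphi(k)-\varphi(k+1)$. By (1),
$$R(L_k,1,2)-R(L_k,0,2)=\delta_k,\qquad R(L_k,1,3)-R(L_k,0,3)=\delta_{k+1}.$$
By (5.1a), these differences count the dots with birth 1 and death greater than 2 or 3, respectively. Hence $\delta_k\ge0$, and $c_k:=\delta_k-\delta_{k+1}\ge0$ is the multiplicity of $(1,3)$.

So $\varphi$ is a non-increasing sequence of non-negative integers, and it eventually equals some $c_0\ge0$. Then $\delta_k=c_k=0$ for large $k$. Summing twice gives
$$\delta_p=\sum_{k\ge p}c_k,\qquad\varphi(p)=c_0+\sum_{k\ge1}c_k\,(k+1-p)_+.\tag{2}$$
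By (1), (2) and Lemma 3.2, the diagrams $\Phi(A)$ and $c_0\mathrm{PD}(A)+\sum_kc_k\mathrm{MG}_k(A)$ have equal ranks, so they coincide.

Any such representation satisfies (2). Thus $c_0$ is the limit of $\varphi$ and the other coefficients are its second differences, which proves uniqueness. ∎

None of the three conditions can be omitted.

- The 1D persistence of unions of disks in the plane fails only (5.1a).
- The part of the mergegram that comes from two-point clusters fails only (5.1b).
- The diagram $D_\rho$, where $\rho$ is 1 on bijections and 0 otherwise, fails only (5.1c).

Elkin and Kurlin separate $\mathrm{MG}$ from $\mathrm{PD}$ by two 4-point clouds. This one test already forces their construction.

**Corollary 6.2** (the mergegram is unavoidable). If an additive merge diagram $\Phi$ distinguishes $\{0,1,3,7\}$ from $\{0,1,5,7\}$, then $\Phi(A)$ contains $\mathrm{MG}(A)$ as a multiset for every cloud $A$.

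*Proof.* The types of the two clouds differ only for $s<0.5$ and $1\le t<2$, where they are $\{1,3\}$ and $\{2,2\}$. The ranks there differ by $\varphi(1)-2\varphi(2)+\varphi(3)=c_1$, so $c_1\ge1$. ∎

**Corollary 6.3** (general metric spaces). Theorem 6.1 also holds for isometry invariants of all finite metric spaces, with $\mathrm{GH}$ in place of $\mathrm{HD}$ in (5.1b).

*Proof.* For a space $(A,d)$, let $d'(a,b)$ be twice the first scale at which $a,b$ share a cluster. Then $d'\le d$ is an ultrametric with the same clusters, and so all metrics $(1-u)d+ud'$ have these clusters.

Diagrams with coordinates in a fixed finite set form a discrete space. By (5.1a,b), $\Phi$ is constant along this path, so $\Phi(A,d)$ depends only on $d'$. It remains to apply Lemma 4.1 and the case $m=1$. ∎

## 7 A longer memory has no functorial merge module

Let $F$ be a functor from non-empty finite sets and surjections to finite-dimensional vector spaces over any field. The persistence module $s\mapsto F(\Delta(A;s))$ has the diagram $D_\rho(A)$, where $\rho(f)=\operatorname{rank}F(f)$. We call such merge diagrams *functorial*.

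Both earlier diagrams arise in this way, with $F(S)$ freely spanned by $S$. For $\mathrm{PD}$, a surjection $f$ sends $[a]$ to $[f(a)]$. For the merge module of [1], it sends $[a]$ to $[f(a)]$ if $a$ is alone in its fibre, and to 0 otherwise.

**Theorem 7.1** (functorial additive diagrams). The diagram $c_0\mathrm{PD}+\sum_kc_k\mathrm{MG}_k$ is functorial if and only if $c_k=0$ for all $k\ge2$.

*Proof.* Direct sums of the two functors above give $c_0\mathrm{PD}+c_1\mathrm{MG}$.

Conversely, let $F$ realize the diagram. By Lemma 4.1 and (1), the rank of $F(f)$ is the sum of $\varphi(p)$ over all fibre sizes $p$ of $f$. By (2), it suffices to prove $\delta_2=0$.

Choose $N\ge2$ with $\delta_N=0$. Let $S$ have $N+1$ elements, including $x\ne y$, and put $V=F(S)$. For $z\in S$, let $e_z:S\sqcup\{*\}\to S$ fix $S$ and send $*$ to $z$. Let $I_z\subset V$ be the image of $F(e_z)$.

Suppose that $z$ lies in a fibre of size $p$ of a surjection $g$ defined on $S$. Passing from $g$ to $ge_z$ enlarges only this fibre, by one element. Hence
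$$\operatorname{codim}\big(I_z+\ker F(g)\big)=\operatorname{rank}F(g)-\operatorname{rank}F(ge_z)=\delta_p.\tag{3}$$
For $g=\mathrm{id}$, this gives $\operatorname{codim}I_x=\delta_1$.

Now let $g$ have the two fibres $\{x\}$ and $S\setminus\{x\}$. By (3), the space $I_x+\ker F(g)$ also has codimension $\delta_1$, so $\ker F(g)\subset I_x$. Again by (3), the space $I_y+\ker F(g)$ has codimension $\delta_N=0$. Therefore $I_x+I_y=V$.

Finally, let $h$ identify $x$ with $y$ and nothing else. Then $he_x=he_y$, so $F(h)I_x=F(h)I_y$. It follows that $F(h)V=F(h)I_x$. Formula (3) for $h$ and $z=x$ gives $\delta_2=0$. ∎

## 8 A fast computation and conclusions

**Theorem 8.1** (computation for any memory). For a cloud $A$ of $n$ points and any $k\ge1$, the diagram $\mathrm{MG}_k(A)$ has at most $2n-1$ distinct dots. Given $\mathrm{MST}(A)$, these dots and their multiplicities can be found in $O(n\log n)$ arithmetic operations and comparisons, independently of $k$.

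*Proof.* Each of the $n-1$ edges creates one positive entry, so at most $n-1$ dots have a positive birth. The dots with birth 0 have at most $n$ possible deaths.

Sort the edges and maintain the components by Union-Find, as in [1]. Store the positive entries of each memory in a mergeable min-heap, and store its zeros as a counter. Every edge needs one union of heaps and one insertion. Discarded zeros are output together as one dot with a multiplicity, and every positive entry is extracted once. This takes $O(n)$ heap operations, each of cost $O(\log n)$. ∎

The mergegram is thus the first member of an infinite family of diagrams that are equally stable and equally cheap to compute. Together with the 0D persistence, this family freely generates all additive merge diagrams. Among the generators, only the two previously known ones come from functors. The results here are theoretical, and whether longer memories improve classification on real data has not been tested.
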